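# Blind Image Deblurring: A Convex Kernel Regularizer Must See the Blurry Image

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Chang and Ma built a convex regularizer on the blur kernel from the convolution eigenvalues of the blurry image, and found experimentally that it outperforms regularizers fixed in advance. We ask whether this dependence on the blurry image is necessary, and whether it is sufficient. We first show that every convex kernel regularizer chosen independently of the blur fails on some kernel, even if it knows the sharp image and its weight is tuned to each blur. This holds for sufficiently wide kernel windows, textured images, and every shift-invariant seminorm prior, including total variation. We then show that, for Bernoulli–Gaussian edge maps of any fixed density below one and an ℓ₁ edge prior, the spectral regularizer makes the true image and kernel the unique global minimizer up to a shift. One explicit weight works for all invertible kernels at once, with no assumption on their conditioning or coherence, and the minimizer is stable under noise.

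## I. Introduction

Suppose that one scene is photographed many times, each time with a different camera shake. Every photograph has the form $B=I_0\otimes K_0$, where $I_0$ is the sharp image and $K_0$ lies in the simplex $\mathcal S$ of nonnegative $m_1\times m_2$ kernels of sum one. We would like a single rule that restores any one of these photographs. The usual rule is

$$\min_{I,\;K\in\mathcal S}\ \|B-I\otimes K\|_F^2+\lambda\big(f(I)+\alpha h(K)\big),\tag{1}$$

where $f$ is an image prior and $h$ is a kernel regularizer. Its noiseless form is

$$\min_{I,\;K\in\mathcal S}\ f(I)+\alpha h(K),\quad\text{s.t. } I\otimes K=B.\tag{2}$$

Without $h$, convex shift-invariant priors favor the no-blur pair $(B,\delta)$ [2]–[4]. Common remedies involve the norm $\|K\|_F$ [5], [6]. Liu, Chang and Ma [1] proposed instead a convex quadratic $h^{\mathcal L(B)}$ computed from $B$.

The theorems of [1] concern the minimizer of $h^{\mathcal L(B)}$ alone. That function is strictly convex and is unchanged when $K$ is rotated by $180^\circ$. Its minimizer is therefore centrally symmetric and cannot equal a typical motion blur. The deblurred images in [1] come from the joint program (1), for which no guarantee is given. This leaves a basic question: *does looking at $B$ let a convex kernel regularizer achieve something that no fixed convex regularizer can?*

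The closest guarantees are for sparse blind deconvolution. Donoho [7] showed that ratios such as $\ell_1/\ell_2$, later used for deblurring in [8], identify the filter in the limit of infinite data. For a kernel with $M$ entries and a signal of density $\theta$, Zhang, Kuo and Wright [9] whiten the data and approximate a truncated shift of a generic kernel up to $\theta\approx M^{-2/3}$. Kuo et al. [10] obtain exact recovery for shift-incoherent kernels, with $\theta$ at most of order $M^{-1/2}$. Sun and Donoho [11] allow constant $\theta$, but they need an initial guess and, for finite-sample exactness, an inverse filter of finite length. The works [9]–[11] supply efficient algorithms. Our results concern global minimizers, and need none of these restrictions on the kernel. The contributions are as follows.

◇ We prove that no convex regularizer independent of the blur makes (1) or (2) correct for all kernels, however the weights are tuned. This extends the negative results of [2]–[4] for convex priors such as total variation from $h=0$ to every convex $h$.

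◇ We prove that the regularizer of [1] makes (2) correct for all invertible kernels simultaneously, on random images to which the negative result applies. The edge density can be any constant below one, and the number $N$ of pixels need only be of order $M^2\log^3N$.

## II. Blind Deconvolution with Convex Kernel Regularizers

This section states the results. The proofs are in Section IV.

### A. Preliminaries

Images are real arrays on $\mathbb G=\mathbb Z_{n_1}\times\mathbb Z_{n_2}$, and $\otimes$ is cyclic convolution. Kernels live in a centered window with $m_j<n_j$. Put $N=n_1n_2$ and $M=m_1m_2$. We write $\|\cdot\|$ for the Frobenius norm, $\delta_v$ for the unit spike at $v$, $\delta=\delta_0$, and $T_vX=\delta_v\otimes X$.

Let $\hat X(\omega)=\sum_vX(v)e^{-\mathrm i\omega\cdot v}$, and let $\operatorname{av}$ denote the average over the $N$ grid frequencies. We call $X$ *invertible* if $\hat X$ vanishes at none of them. Almost every kernel in $\mathcal S$ is invertible.

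Fix a feature filter $\mathcal L$ and sampling sizes $s_1,s_2$, and put $s=s_1s_2$ and $\mathcal L(B)=\mathcal L\otimes B$. The *convolution eigenvalues* $\sigma_i$ and *eigenvectors* $\kappa_i$ of $B$ are the singular values and right singular vectors of $X\mapsto\mathcal L(B)\otimes X$ on $s_1\times s_2$ arrays. The spectral regularizer of [1] is

$$h^{\mathcal L(B)}(K)=\sum_{i=1}^{s}\frac{\|K\otimes\kappa_i\|^2}{\sigma_i^2}=\operatorname{tr}\big(G_{\mathcal L(B)}^{-1}G_K\big),\tag{3}$$

where $G_Y$ is the Gram matrix of $X\mapsto Y\otimes X$ on these arrays.

### B. Regularizers That Do Not See the Blur

In this subsection $f$ is any shift-invariant seminorm, such as total variation or $\|\mathcal L(I)\|_1$.

**Definition 2.1.** An image $I_0$ with $f(I_0)>0$ is *$\gamma$-textured* if

$$f\big(\tfrac12(I_0+T_{(0,q)}I_0)\big)\le(1-\gamma)f(I_0),\qquad 1\le q\le\lceil1000/\gamma\rceil .$$

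A pair $(I',K')$ is *dominated* if some pair $(I,K)$ with $K\in\mathcal S$ satisfies $I\otimes K=I'\otimes K'$, $f(I)<f(I')$ and $h(K)\le h(K')$.

A dominated pair minimizes neither (1) nor (2), whatever the data and whatever $\lambda>0$ and $\alpha\ge0$.

**Theorem 2.1 (Necessity).** *For every $\gamma\in(0,1)$ there are $m_0$ and $\varepsilon_0>0$ with the following property. Let $m_2\ge m_0$, let $I_0$ be $\gamma$-textured, and let $h:\mathcal S\to\mathbb R$ be convex, or merely quasiconvex. Then there is a kernel $K_0\in\mathcal S$, positive on the whole window and with $\min|\hat K_0|\ge\varepsilon_0$, such that every pair $(I',K')$ with*

$$K'\in\mathcal S,\qquad\|K'-K_0\|_1\le\varepsilon_0,\qquad f(I'-I_0)\le\varepsilon_0f(I_0)$$

*is dominated.*

The function $h$ may be designed with full knowledge of $I_0$. Since $K_0$ fills the window, no other shift of it is feasible. Since $\varepsilon_0$ depends only on $\gamma$, the failure persists however large the image is.

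### C. The Spectral Regularizer

From now on $f(I)=\|\mathcal L(I)\|_1$ and $h=h^{\mathcal L(B)}$. We take $\mathcal L$ to be invertible, for example a Laplacian of Gaussian plus a generic small multiple of $\delta$. Let $x=\mathcal L(I_0)$ be the edge map.

**1) Derivation.** Suppose that $B$ is invertible and $(I,K)$ is feasible for (2). Put $g=K_0\otimes K^{-1}$. Then

$$f(I)=\|g\otimes x\|_1,\qquad h(K)=h(K_0)\operatorname{av}\big(p\,|\hat g|^{-2}\big)\tag{4}$$

for a probability density $p$ on the frequencies. The fixed regularizer $\|K\|^2$ satisfies the same identity with $p=|\hat K_0|^2/\|K_0\|^2$, which can be as large as $M$. For the spectral regularizer, when $x$ has nearly equal convolution eigenvalues, $p$ is at most about $(1+m_1/s_1)(1+m_2/s_2)$ *for every* $K_0$. The true kernel thus nearly drops out of the problem.

**2) Analysis.** As in [9]–[11], let the entries of $x$ be independent, each standard Gaussian with probability $\theta\in(0,1)$ and zero otherwise. Assume one of the following:

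- (A) $s_j\ge1.5\,m_j$ for $j=1,2$, and $\theta\le1/50$;
- (B) $s_j\ge25\,m_j/(1-\theta)^4$ for $j=1,2$.

Case (A) includes the sampling sizes used in [1]. Assume also that

$$n_j\ge4s_j,\qquad N\ge C_*Ms\log^3N,\tag{5}$$

with $C_*=C_*(\theta)$ sufficiently large. The positive constants $c,C$ depend only on $\theta$. For $K\in\mathcal S$ define

$$d(K)=\min_{a\in\mathbb R,\,v\in\mathbb G}\|K-aT_vK_0\|\le1,\qquad\bar\alpha=\frac{\theta^2N^2}{\sqrt{2\pi}\,s}.$$

**Theorem 2.2 (Noiseless).** *With probability at least $1-1/N$, the following holds for every invertible $K_0\in\mathcal S$ and every pair $(I,K)$ feasible for (2) with $B=I_0\otimes K_0$. First,*

$$f(I)\sqrt{h(K)}\ \ge\ \big(1+c\,d(K)\big)\,f(I_0)\sqrt{h(K_0)}.\tag{6}$$

*Second, whenever $|\alpha/\bar\alpha-1|\le c/\sqrt M$,*

$$f(I)+\alpha h(K)\ \ge\ f(I_0)+\alpha h(K_0)+c\,f(I_0)\,d(K).\tag{7}$$

*For these $\alpha$, the global minimizers of (2) are exactly the pairs $(T_{-v}I_0,T_vK_0)$ with $T_vK_0\in\mathcal S$.*

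The constants do not depend on how small $|\hat K_0|$ is. Together the two theorems answer our question.

**Corollary 2.1.** *In the same setting let $m_2\ge m_0(\theta/4)$. With probability $1-O(1/N)$, program (2) with the spectral regularizer and weight $\bar\alpha$ recovers every invertible kernel up to a shift, while every convex regularizer independent of $K_0$ fails on some invertible kernel for all weights.*

The growth in (7) also controls the penalized program.

**Theorem 2.3 (Noisy).** *On the event of Theorem 2.2, and for the same $K_0$ and $\alpha$, put $B_0=I_0\otimes K_0$ and $\chi=\sqrt N/\min|\hat B_0|$. Suppose that $\|B-B_0\|\le\epsilon\le1/(2\chi)$, and compute $h$ from $B$. Then every minimizer $(I,K)$ of (1) satisfies*

$$d(K)\le C\Big(\frac{\epsilon^2}{\lambda N}+\lambda N\chi^2\Big).$$

**On Choosing the Parameters.** The choice $\lambda=\epsilon/(N\chi)$ gives $d(K)\le C\chi\epsilon$. The weight $\bar\alpha$ balances the two terms so that $\alpha h(K_0)\approx f(I_0)/2$. By (6), the weight can be avoided altogether by minimizing $f(I)\sqrt{h(K)}$.

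## III. Conclusions and Discussions

A convex kernel regularizer that handles all blurs must depend on the blurry image. In the Bernoulli–Gaussian model, the convolution eigenvalues and eigenvectors supply all the dependence that is needed.

The negative result covers total variation and deterministic images. The positive result uses independent edges, an $\ell_1$ edge prior and cyclic convolution, and we have not proved it for two-dimensional total variation. Nor do we show that alternating minimization reaches the global minimizer. The constants $m_0$ and $C_*$ from our proofs are very large, and the factor $\chi$ is probably pessimistic.

## IV. Proofs

### A. Proof of Theorem 2.1

We construct a cycle of strict preferences that no quasiconvex function can respect, in the spirit of revealed preference theory [12].

In this subsection, products, powers and exponentials are taken in the convolution algebra $\ell_1(\mathbb Z^2)$. It acts on periodic images, and $f(wI)\le\|w\|_1f(I)$. A *probability* is a nonnegative element of sum one. If $b$ has sum zero and is nonnegative away from the origin, then $\exp b$ is a probability. Put $Q=\lceil1000/\gamma\rceil$, $k=Q^3$, and

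$$b_q=\tfrac12(\delta_{(0,q)}+\delta_{(0,-q)})-\delta,\qquad g_q=\exp b_q,\qquad\bar K=\frac1Q\sum_{q=1}^Qg_q^k .$$

**Lemma 4.1.** *The element $\bar K$ is invertible. There are probabilities $U,W$ with $\|U^{-1}\|_1\le e^{94/Q}$ and $U^k\bar K^{-1}=g_1W$.*

*Proof.* All these elements are supported on one row, so we use one frequency variable. The Fourier transform of $\bar K$ is $e^{k\psi}$, where

$$\psi(\omega)=\frac1k\log\Big(\frac1Q\sum_qe^{k(\cos q\omega-1)}\Big).$$

By Dirichlet's approximation theorem, some $q\le Q$ has $q\omega$ within $2\pi/Q$ of $2\pi\mathbb Z$. Hence

$$0\ge\psi\ge-2\pi^2/Q^2-(\log Q)/k\ge-21/Q^2 .$$

Let $\pi_q$ be the weights of sum one proportional to $e^{k\cos q\omega}$. The inequality $\sum\pi_q\log(Q\pi_q)\ge0$ says that $\sum\pi_q(1-\cos q\omega)\le-\psi$. Therefore

$$(\psi')^2=\Big(\sum_q\pi_q\,q\sin q\omega\Big)^2\le2Q^2\sum_q\pi_q(1-\cos q\omega)\le42 .$$

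Let $a$ be the real sequence of Fourier coefficients of $\psi$. Apply Cauchy–Schwarz separately to the indices of modulus at most $Q^2$ and to the rest:

$$\|a\|_1\le\sqrt{2Q^2+1}\,\|\psi\|_\infty+\frac{\sqrt2}{Q}\|\psi'\|_\infty\le\frac{46}{Q}.$$

We have $\bar K=\exp(ka)$, and $a$ has sum $\psi(0)=0$. With $|a|$ taken entrywise, the required elements are

$$U=\exp\big(|a|-\|a\|_1\delta+b_1/k\big),\qquad W=\exp\big(k(|a|-a-\|a\|_1\delta)\big).\qquad∎$$

*Proof of Theorem 2.1.* The *nodes* are the invertible probabilities $\bar K$ and $K_{q,j}=U^{k-j}g_q^j$, for $1\le q\le Q$ and $0\le j\le k$. All the $K_{q,0}$ are the single node $U^k$. The *links* are the pairs $(K_{q,j},K_{q,j+1})$ and the pair $(\bar K,U^k)$.

Entrywise, $g_q\ge e^{-1}(\delta+\delta_{(0,q)})/2$. So $f(g_qI_0)\le(1-\gamma/e)f(I_0)$. For a link $(K,K')$, the ratio $K^{-1}K'$ is $U^{-1}g_q$ or $Wg_1$. Hence

$$f(K^{-1}K'I_0)\le e^{94/Q}(1-\gamma/e)f(I_0)\le(1-\gamma/6)f(I_0).$$

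There are finitely many nodes, and inversion is continuous. So for small $\varepsilon_0=\varepsilon_0(\gamma)$, every element within $2\varepsilon_0$ of a node has an inverse of norm at most $1/\varepsilon_0$. Let $\tilde K,\tilde K'$ be within $2\varepsilon_0$ of the respective ends of a link $(K,K')$, and put $w=\tilde K^{-1}\tilde K'$. After decreasing $\varepsilon_0(\gamma)$, every $I'$ with $f(I'-I_0)\le\varepsilon_0f(I_0)$ satisfies

$$f(wI')\le\big(1-\tfrac\gamma6+\|w-K^{-1}K'\|_1+\varepsilon_0\|w\|_1\big)f(I_0)<(1-\varepsilon_0)f(I_0)\le f(I').\tag{8}$$

Choose $m_0$ so that every node is within $\varepsilon_0$ of a kernel in $\mathcal S$ that is positive on the window. These kernels are the candidates for $K_0$. Suppose that none of them has the stated property. Then every node has an undominated pair $(I^*,K^*)$, with $K^*$ within $2\varepsilon_0$ of the node and $f(I^*-I_0)\le\varepsilon_0f(I_0)$.

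Take a link ending at this node, and any $\tilde K\in\mathcal S$ within $2\varepsilon_0$ of its start. By (8), the pair $(\tilde K^{-1}K^*I^*,\tilde K)$ has the same convolution as $(I^*,K^*)$ and a smaller value of $f$. Hence $h(K^*)<h(\tilde K)$.

The kernel $\frac1Q\sum_lK^*_{l,k}$ is within $2\varepsilon_0$ of $\bar K$. So for every $q$,

$$h(K^*_{q,k})<h(K^*_{q,k-1})<\dots<h(K^*_{q,0})<h\Big(\frac1Q\sum_lK^*_{l,k}\Big)\le\max_lh(K^*_{l,k}).$$

This is a contradiction. ∎

### B. Proof of Theorem 2.2

Besides Hoeffding's and McDiarmid's inequalities, we use four standard facts.

- An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by $tL$, in a given direction, with probability at most $e^{-t^2/2}$ [13].
- The unit ball of a $d$-dimensional normed space has an $\eta$-net of size at most $(1+2/\eta)^d$.
- (Hanson–Wright [14].) If $\xi$ has independent centered entries of bounded subgaussian norm, then $\xi^TA\xi$ deviates from its mean by $t$ with probability at most $2\exp(-c\min\{t^2/\|A\|_F^2,\ t/\|A\|_{\rm op}\})$.
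- (Warren [15], [16].) Any $n$ real polynomials of degree at most $D$ in $d$ variables take at most $(CDn)^d$ sign patterns in $\{-,0,+\}^n$.

Let $\Omega$ be the support of $x$. Put $c_0=\sqrt{2/\pi}$, $r_j=s_j+m_j-1$ and $r=r_1r_2$. In case (A) set $\rho=2.8$ and $\mu=0.0201$. In case (B) set $\rho=1+(1-\theta)^4/11$ and $1-\mu=0.99(1-\theta)$. In both cases $r/s\le\rho-c$ and $\theta\le\mu-c$. The constant $C_*$ is chosen after all the others.

**Lemma 4.2.** *With probability $1-O(N^{-2})$ the following hold.*

*(a) The array $x$ is invertible, $\|x\|^2\le2N$, and $\|x\|_\infty\le C\sqrt{\log N}$. Both $|\Omega|/(\theta N)$ and $\|x\|_1/(c_0\theta N)$ are $1+O(\sqrt{\log N/N})$. Also $|\Omega\cap(\Omega+v)|\le\mu|\Omega|$ for all $v\ne0$.*

*(b) Every complex $X$ supported in an $r_1\times r_2$ window satisfies*

$$\big|\|x\otimes X\|^2-\theta N\|X\|^2\big|\le\eta_0\theta N\|X\|^2,\qquad\eta_0=C\sqrt{r\log N/N}.$$

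*Proof.* Given $\Omega\neq\emptyset$, the array $x$ is almost surely invertible. The rest of (a) is scalar concentration and a union bound.

For (b), we have $\|x\otimes X\|^2=\operatorname{av}(|\hat X|^2\Gamma)$, where

$$\Gamma(\omega)=\sum_{|v_1|<r_1,\,|v_2|<r_2}\cos(\omega\cdot v)\sum_ix(i)x(i+v).$$

This quadratic form in $x$ has mean $\theta N$, squared Frobenius norm at most $4rN$, and operator norm at most $4r$. Apply Hanson–Wright at each grid frequency. ∎

The next lemma is the only place where the eigenvectors are used. Its proof is the classical extremal argument for Christoffel functions; the sum $\sum_i|\hat\kappa_i|^2/\sigma_i^2$ is the reciprocal of Capon's spectral estimate [17].

**Lemma 4.3.** *On the event of Lemma 4.2, for every invertible $K_0\in\mathcal S$, identity (4) holds with the even function*

$$p=\frac{|\hat K_0|^2}{h(K_0)}\sum_i\frac{|\hat\kappa_i|^2}{\sigma_i^2}.$$

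*Moreover $\operatorname{av}p=1$, $p\le\rho$, and $h(K_0)=(1+O(\eta_0))\,s/(\theta N)$. In case (A), $|\operatorname{av}(p\,e^{\mathrm i\omega\cdot v})|\le0.8031$ for $v\ne0$.*

*Proof.* Parseval's identity gives (4) and $\operatorname{av}p=1$. The arrays $\phi_i=K_0\otimes\kappa_i/\sigma_i$ lie in one $r_1\times r_2$ window, and the $x\otimes\phi_i$ are orthonormal. So Lemma 4.2(b) gives the estimate for $h(K_0)=\sum\|\phi_i\|^2$.

Fix any $\omega\in\mathbb R^2$, and put $X=\sum_i\overline{\hat\phi_i(\omega)}\phi_i$ and $P=\sum_i|\hat\phi_i(\omega)|^2$. Then $P=\hat X(\omega)=\|x\otimes X\|^2$, so

$$P^2\le r\|X\|^2\le\frac{rP}{(1-\eta_0)\theta N}.$$

Thus $p\le(1+O(\eta_0))\,r/s\le\rho$ on the whole torus.

Since $2r_j\le n_j$, each $\operatorname{av}(p\,e^{\mathrm i\omega\cdot v})$ is a Fourier coefficient of $p$ on the torus. For $v\ne0$, the law of $\omega\cdot v$ under $p$ has density at most $\rho$ with respect to the uniform law on the circle. The coefficient therefore has modulus at most $(\rho/\pi)\sin(\pi/\rho)$, which is below $0.8031$ for $\rho=2.8$. ∎

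Write $\|\hat w\|_p^2=\operatorname{av}(p|\hat w|^2)$. For a real array $w$ and a set $U\subseteq\mathbb G$, define

$$\Phi_U(w)=\frac1{|\Omega|}\sum_{i\in U}\Big(\sum_vw(v)^21_\Omega(i-v)\Big)^{1/2},\qquad\Phi=\Phi_{\mathbb G},\quad\Phi^\circ=\Phi_{\Omega^c}.$$

Given $\Omega$, the mean of $\|(w\otimes x)1_U\|_1$ is $c_0|\Omega|\Phi_U(w)$. Let $w^\circ=w-w(0)\delta$, and note that $\Phi^\circ(w)=\Phi^\circ(w^\circ)$. From $\sqrt u\ge u$ on $[0,1]$ and the overlap bound in Lemma 4.2(a),

$$\|w\|\le\Phi(w)\le\frac N{|\Omega|}\|w\|,\qquad\Phi(w)\ge|w(0)|+\Phi^\circ(w),\qquad\Phi^\circ(w)\ge(1-\mu)\|w^\circ\|.\tag{9}$$

**Lemma 4.4.** *On the same event there is $c_1=c_1(\theta)>0$ such that every real $w$ satisfies*

$$\Phi(w)\ge\|\hat w\|_p+c_1\min_v\|w-w(v)\delta_v\|,\tag{10}$$

$$w(0)+\Phi^\circ(w)\ge\operatorname{av}(p\hat w)+c_1\|w^\circ\|.\tag{11}$$

*Proof.* Inequality (11) follows by applying (10) to $\delta+tw^\circ$ and letting $t\downarrow0$, because $\Phi(\delta+tw^\circ)=1+t\Phi^\circ(w)+O(t^2)$. Both sides of (10) are shift-invariant and homogeneous, so assume $\|w\|=1$.

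*Case (A).* Put $z(v)=\operatorname{av}(p\hat we^{\mathrm i\omega\cdot v})/\|\hat w\|_p$. Then $\langle w,z\rangle=\|\hat w\|_p$, $|z|\le1$, and $\|z\|^2\le\rho$. By Lemma 4.3, the Gram matrix of two distinct characters in $L^2(p)$ has norm at most $1.8031$. So $z(v)^2+z(l)^2\le1.8031$ for $v\ne l$. After a shift, $z(v)^2\le0.9016$ for all $v\ne0$.

Let $b=0.9795$ and $\mu'=\mu/(1-\mu)$. For $v\ne0$ put $q_v=\mu'z(v)^2/(b^2-z(v)^2)$. Then $\sum q_v\le\mu'\rho/(b^2-0.9016)<1$. By Cauchy–Schwarz, omitting the terms with $q_v=0$,

$$|\Omega|\Phi^\circ(w)\ge\sum_{v\ne0}|w(v)|\sqrt{q_v}\sum_{i\in(\Omega+v)\setminus\Omega}\Big(\sum_{l\ne0}q_l1_\Omega(i-l)\Big)^{-1/2}.$$

The set $(\Omega+v)\setminus\Omega$ has at least $(1-\mu)|\Omega|$ points, and the innermost sum has mean at most $q_v+\mu'$ on it. Since $q_v/(q_v+\mu')=z(v)^2/b^2$, Jensen's inequality gives

$$\Phi^\circ(w)\ge\frac{1-\mu}b\sum_{v\ne0}|w(v)z(v)|.$$

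Hence $\|\hat w\|_p\le|w(0)|+\frac b{1-\mu}\Phi^\circ(w)$. Now (9) gives (10) with $c_1=1-\mu-b>0$.

*Case (B).* Shift an entry of largest modulus to the origin, and let $t=\|w^\circ\|$. Since $\operatorname{av}(p-1)^2\le\rho-1$, we have $\|\hat w\|_p^2\le1+2\sqrt{\rho-1}\,t+(\rho-1)t^2$. That is, $\|\hat w\|_p\le1+\sqrt{\rho-1}\,t$.

Let $u_i=\sum_vw(v)^21_\Omega(i-v)\in[0,1]$. Then $\sum u_i=|\Omega|$ and $\sum u_i^2\le|\Omega|\big(\mu+(1-\mu)w(0)^2\big)$. From $\sqrt u\ge u+u(1-u)/2$ we get

$$\Phi(w)\ge1+(1-\mu)t^2/2.$$

From (9) we also get $\Phi(w)\ge1-t^2+(1-\mu)t$. Use the first bound if $t\ge2(1-\mu)/3$, and the second otherwise. Either way $\Phi(w)\ge1+(1-\mu)^2t/3$. This proves (10), since $(1-\mu)^2/3>\sqrt{\rho-1}$. ∎

It remains to replace conditional means by actual norms, uniformly in $K$ and $K_0$. The difficulty is that $\hat K_0/\hat K$ is unbounded, so we remove its largest values.

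Let $\mathcal R$ be the set of filters $P\otimes Q^{-1}$, where $P,Q$ are real arrays with at most $2M$ nonzero entries each and $Q$ is invertible. For $g\in\mathcal R$, order the sets $\{\omega,-\omega\}$ by decreasing $|\hat g|$, breaking ties by a fixed rule. Let $\beta_1\ge\beta_2\ge\cdots$ be the corresponding moduli, and let $A_j$ be the union of the first $j$ sets. Thus $j\le|A_j|\le2j$. Define the real filter $g^{(j)}$ by $\widehat{g^{(j)}}=\hat g1_{A_j^c}$.

**Lemma 4.5.** *Let $k_0=\lceil CM\log N\rceil$ with $C$ large. With probability $1-O(N^{-2})$, for all $g\in\mathcal R$ and all integers $k\ge k_0$, $R\ge2$ with $Rk\le N/2$, some $j\in[k,Rk]$ satisfies*

$$\beta_j\sqrt{Nj}\le C\|g\otimes x\|_1/\sqrt{\log R}.$$

*Proof.* Condition on $\Omega$, so that $\xi=x|_\Omega$ is standard Gaussian. Let $G$ be the matrix of convolution by $g$, and let $Y$ consist of its columns indexed by $\Omega$. Put

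$$\varphi(u)=\frac u{1+u},\qquad\Psi(Y)=\sum_i\sqrt{\varphi(YY^T)_{ii}}\le N.$$

We claim that, with $\tau=C\sqrt{M\log N}$ and the stated probability,

$$\|Y\xi\|_1\ge c_0\Psi(Y)-\tau\sqrt N-2\quad\text{for all }g\in\mathcal R.\tag{12}$$

Let $\Pi_Y$ be the orthogonal projector onto the graph of $Y$. Its lower right block is $\varphi(YY^T)$. The graph is the null space of the surjective map $Z(\xi,y)=P\otimes\xi-Q\otimes y$, so $\Pi_Y=\mathrm{Id}-Z^T(ZZ^T)^{-1}Z$.

For fixed supports of $P$ and $Q$, the entries of $\Pi_Y$ are therefore ratios of polynomials of degree at most $2N$ in $4M$ variables, with a positive denominator. Compare each entry with the multiples of $N^{-22}$ in $[-1,1]$. By Warren's theorem, $\mathcal R$ splits into $N^{CM}$ classes, on each of which $\Pi_Y$ varies by at most $N^{-20}$ in operator norm.

Fix a class and a representative $Y_0$. Let $E$ project onto the right singular vectors of $Y_0$ with singular value above $N^{10}$. Let $l$ be the rank of $E$, and put $Y_1=Y_0(\mathrm{Id}-E)$. The matrix $\varphi(Y_0Y_0^T)-\varphi(Y_1Y_1^T)$ is positive semidefinite with trace at most $l$. Hence $\Psi(Y)\le\Psi(Y_1)+\sqrt{lN}+1$ throughout the class. Fix a Euclidean $N^{-1}$-net, of size at most $N^{3l}$, of the ball of radius $2N$ in the range of $Y_0E$.

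Suppose that $\|\xi\|^2\le2N$ and that (12) fails for some $Y$ in the class. Then $\|Y\xi\|\le N$, so $(\xi,Y\xi)$ is within $2N^{-19}$ of some $(\xi',Y_0\xi')$. In particular $\|Y_0E\xi'\|\le2N$. Taking a net point $u$ close to $Y_0E\xi'$, we obtain

$$\|E\xi\|\le N^{-8},\qquad\|Y_1\xi+u\|_1\le c_0\Psi(Y_1)-(\tau-\sqrt l)\sqrt N .$$

For fixed $u$ these two events are independent. The first has probability at most $N^{-8l}$.

For the second, $Y_1\xi$ has the law of $\zeta+\zeta'$, where $\zeta,\zeta'$ are independent centered Gaussians and $\zeta$ has covariance $\varphi(Y_1Y_1^T)\preceq\mathrm{Id}$. Given $\zeta'$, symmetry and convexity show that $\|\zeta+\zeta'+u\|_1$ has mean at least $c_0\Psi(Y_1)$. It is also a $\sqrt N$-Lipschitz function of a standard Gaussian vector.

The failure probability for the class is thus at most

$$N^{-5l}\exp\big(-(\tau-\sqrt l)_+^2/2\big)\le e^{-\tau^2/8},$$

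as one sees by comparing $\sqrt l$ with $\tau/2$. A union bound proves (12).

Next let $\bar\varphi=\operatorname{av}\varphi(|\hat g|^2)$. Since $\varphi$ is operator monotone and $YY^T\preceq GG^T$, each diagonal entry of $\varphi(YY^T)$ is at most $\bar\varphi$. Since $Y^TY$ is a principal submatrix of $G^TG$, Jensen's inequality in an eigenbasis of $Y^TY$ gives

$$\operatorname{tr}\varphi(YY^T)=\operatorname{tr}\varphi(Y^TY)\ge\sum_{i\in\Omega}\varphi(G^TG)_{ii}=|\Omega|\bar\varphi.$$

Hence $\Psi(Y)\ge|\Omega|\sqrt{\bar\varphi}$.

We may assume $\beta_k>0$. Put $\Sigma=k\beta_k^2+\sum_{j>k}\beta_j^2$, and apply (12) to $g/\beta_k$. Since $\varphi(u)\ge\min(u,1)/2$ and $k\ge k_0$,

$$\|g\otimes x\|_1\ge c\sqrt{N\Sigma}-C\beta_k\sqrt{NM\log N}\ge\tfrac c2\sqrt{N\Sigma}.$$

Finally, $\Sigma\ge(\log R)\min_{k\le j\le Rk}j\beta_j^2$. ∎

Put $\ell(y)=\langle\operatorname{sgn}x,y\rangle+\|y1_{\Omega^c}\|_1$, so that $\|x+y\|_1\ge\|x\|_1+\ell(y)$.

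**Lemma 4.6.** *For every $\varepsilon>0$ there is an integer $R=R(\theta,\varepsilon)$ such that the following holds with probability $1-O(N^{-2})$, provided $C_*$ is large in terms of $\theta$ and $\varepsilon$. For every $g\in\mathcal R$ and each $k\in\{k_0,2Rk_0\}$, there is $j\in[k,Rk]$ for which $w=g^{(j)}$ satisfies*

$$\frac{\|g\otimes x\|_1}{\|x\|_1}\ge\Phi(w)-\varepsilon\|w\|,\qquad\frac{\ell(g\otimes x)}{\|x\|_1}\ge w(0)+\Phi^\circ(w)-\varepsilon\|w\|.\tag{13}$$

*Proof.* Fix a small $\eta>0$. For $k_0\le j\le2R^2k_0$ write $w=g^{(j)}$, $D=\beta_j\sqrt{Nj}$ and $g\otimes x=w\otimes x+V$. Then $\hat V$ is supported on $A_j$. We prove three estimates, uniformly in $g$ and $j$, with constants independent of $R$.

(i) $|\langle\operatorname{sgn}x,V\rangle|\le\eta\|V\|_1$ and $\|V1_{\Omega^c}\|_1\ge\frac{1-\theta}2\|V\|_1$.

(ii) $\|w\otimes x\|_1\le N\|w\|+CD$ and $\big|\langle\operatorname{sgn}x,w\otimes x\rangle-w(0)\|x\|_1\big|\le CD$.

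(iii) For $U\in\{\mathbb G,\Omega^c\}$,

$$\|(w\otimes x+V)1_U\|_1\ge\max\{c_0|\Omega|\Phi_U(w),\ \|V1_U\|_1\}-\eta\|V\|_1-C_\eta D.$$

For (i), let $n=4R^2k_0$. Any real $V$ with at most $n$ nonzero Fourier coefficients has $\|V\|^2\le n\|V\|_1^2/N$. For fixed $V$, Hoeffding's inequality puts both sums within $\eta\|V\|_1/2$ of their means, except with probability $4e^{-c\eta^2N/n}$. Take a union bound over the at most $N^n$ spectra and an $\eta/4$-net of the $\ell_1$ unit ball for each. This succeeds because (5) gives $N\ge C_\eta n^2\log N$.

Estimates (ii) and (iii) are trivial if $\beta_j=0$, so scale to $\beta_j=1$. Apply Warren's theorem to all comparisons between the moduli $|\hat g(\omega)|$, and to the comparisons of $\operatorname{Re}\hat g(\omega)$ and $\operatorname{Im}\hat g(\omega)$ with the multiples of $N^{-3}$ in $[-1,1]$. For each $j$ this gives $N^{CM}\le e^{Cj}$ deterministic classes. On each class $A_j$ is fixed and $\hat w$ varies by at most $2N^{-3}$. That variation changes every term by $O(1)$, so it suffices to treat one $w$ per class, with failure probability $e^{-C'j}$ for a large $C'$.

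Given $\Omega$, the norm $\|w\otimes x\|_1$ is $\sqrt N$-Lipschitz and has mean at most $N\|w\|$. This gives the first half of (ii). Given $|x|$, the expression in the second half is a quadratic form in independent signs with zero diagonal. Its squared Frobenius norm is at most $2N$ and its operator norm is at most $C\sqrt{\log N}$. Hanson–Wright gives the bound, since $j\log N\le N$.

For (iii), condition on $\Omega$. For deterministic $V$, the left side is $\sqrt N$-Lipschitz, and its mean is at least the displayed maximum. For each integer $l\ge1$, consider the $\ell_1$ ball of radius $8\cdot2^l\sqrt N/\eta$ among the real arrays with spectrum in $A_j$. Take a $2^l\sqrt N$-net of it, with at most $(1+16/\eta)^{2j}$ points.

Gaussian concentration bounds the downward deviation at all these points, for all $l$, by $\sqrt N(C_\eta\sqrt j+2^l)$. For arbitrary $V$, use the smallest ball containing it. The total loss is at most $C_\eta\sqrt{Nj}+3\cdot2^l\sqrt N$, and $3\cdot2^l\sqrt N\le6\sqrt N+\eta\|V\|_1$. This proves (iii).

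Now choose $j$ by Lemma 4.5, and put $\Xi=\|V\|_1+N\|w\|$. By (ii), $D\le C(\Xi+CD)/\sqrt{\log R}$. So for large $R$, both $CD$ and $C_\eta D$ are at most $\eta\Xi$. By (i)–(iii), the quantities $\|g\otimes x\|_1$ and $\ell(g\otimes x)-w(0)\|x\|_1$ are then at least

$$\max\Big\{c_0|\Omega|\Phi_U(w),\ \frac{1-\theta}2\|V\|_1\Big\}-4\eta\Xi\ \ge\ \Big(1-\frac{8\eta}{1-\theta}\Big)c_0|\Omega|\Phi_U(w)-4\eta N\|w\|,$$

with $U=\mathbb G$ and $U=\Omega^c$ respectively. For small $\eta$, Lemma 4.2(a) and (9) give (13). ∎

*Proof of Theorem 2.2.* Work on the events above, with a small $\varepsilon=\varepsilon(\theta)$. In Steps 1 and 2, the constants $C$ do not depend on $\varepsilon$.

Since $B$ is invertible, so is every feasible $K$. Let $g=K_0\otimes K^{-1}\in\mathcal R$, and put

$$F=\frac{\|g\otimes x\|_1}{\|x\|_1},\qquad H=\sqrt{\frac{h(K)}{h(K_0)}}=\|1/\hat g\|_p,\qquad J=FH.$$

Inequality (6) says that $J\ge1+c\,d(K)$. This is clear if $J>1+\varepsilon$, so assume $J\le1+\varepsilon$. The value of $J$ is unchanged when $K$ is replaced by $aT_vK$ with $a\ne0$.

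*Step 1: $g$ is close to a spike at most frequencies.* Scale $K$ so that $H=1$. Apply Lemma 4.6 with $k=k_0$, obtaining $w$ and $A=A_j$. By (9) and (13), $\|w\|\le2$ and $\Phi(w)\le1+3\varepsilon$. By Cauchy–Schwarz,

$$\|\hat w\|_p\ge\operatorname{av}(p1_{A^c})\ge1-\rho|A|/N\ge1-\varepsilon.$$

So (10) puts $w$ within $C\varepsilon$ of some $\pm\delta_v$. After a shift and a change of sign,

$$\operatorname{av}\big(1_{A^c}|\hat g-1|^2\big)\le C\varepsilon^2.\tag{14}$$

By Chebyshev's inequality, a median of $\operatorname{Re}\hat g$ is $1+O(\varepsilon)$. Rescale so that this median is $1$, which preserves (14). Denote the resulting kernel by $K'=aT_vK$, and its associated quantities by $g',F',H'$.

*Step 2: growth near the spike.* Apply Lemma 4.6 with $k=2Rk_0$ to

$$g'-\delta=(K_0-K')\otimes K'^{-1}\in\mathcal R.$$

From now on $w$ is the resulting filter and $A'$ is the removed set. This set holds the largest values of $|\hat g'-1|$, and $|A'|\ge|A|$. So (14) gives $\|w\|\le C\varepsilon$.

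Replacing some values by zero keeps zero a median, so zero is a median of $\operatorname{Re}\hat w$. A mean lies within one standard deviation of any median. Hence $|w(0)|\le\|w^\circ\|$, and so $\|w^\circ\|\ge\|w\|/\sqrt2$.

Put $t=\operatorname{av}(p\hat w)$, so that $|t|\le2\|w\|$. From (13) and (11),

$$F'\ge1+t+\tfrac{c_1}2\|w\|.\tag{15}$$

To bound $H'$, let $u=1/\hat g'$ and $\zeta=|u|+|u|^{-1}-2\ge0$, and put $Z=\operatorname{av}(p\zeta1_{A'^c})$. Outside $A'$ we have $\hat g'=1+\hat w$, so

$$|u|\ge1-\operatorname{Re}\hat w-\tfrac12|\hat w|^2+\zeta,\qquad|u-1|\le2|\hat w|+6\zeta.$$

For the second inequality, use $|u-1|=|u||\hat w|$ when $|u|\le2$, and $\zeta\ge|u|/4$ otherwise.

Any array $X$ with at most $n$ nonzero entries satisfies

$$\max|\hat X|\le n\operatorname{av}|\hat X|,\qquad\max|\hat X|^2\le n\operatorname{av}|\hat X|^2.\tag{16}$$

By the formula for $p$, the function

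$$p(u-1)=\frac{(\hat K'-\hat K_0)\overline{\hat K_0}}{h(K_0)}\sum_i\frac{|\hat\kappa_i|^2}{\sigma_i^2}$$

is the transform of an array with at most $8r$ nonzero entries. By (5), $16r|A'|\le\varepsilon N$. Hence (16) gives

$$\operatorname{av}(1_{A'}\,p|u-1|)\le\varepsilon\operatorname{av}(1_{A'^c}\,p|u-1|)\le\varepsilon(4\|w\|+6Z).$$

Using $|u|\ge1-|u-1|$ on $A'$, we conclude that

$$H'\ge\operatorname{av}(p|u|)\ge1-t-\tfrac32\|w\|^2+Z-\varepsilon(4\|w\|+6Z)\ge1-t-C\varepsilon\|w\|.\tag{17}$$

For small $\varepsilon$, multiplying (15) and (17) gives $J\ge1+\frac{c_1}4\|w\|$.

Outside $A'$ we have $|\hat K_0-\hat K'|=|\hat K'||\hat w|\le|a||\hat w|$. By (16), the set $A'$ carries at most half of $\|K_0-K'\|^2$. So $\|K_0-K'\|\le2|a|\|w\|$. With $\Delta=J-1$, it follows that

$$d(K)\le\|K-a^{-1}T_{-v}K_0\|\le2\|w\|\le C\Delta.\tag{18}$$

This proves (6). Also, (15), (17) and $F'=J/H'$ give $|F'-1|\le C\Delta$.

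*Step 3: the additive objective.* Now let $K\in\mathcal S$ be any feasible kernel, with its original values of $F$, $H$ and $\Delta\ge0$. By the arithmetic–geometric mean inequality,

$$\mathcal E:=F+\tfrac12H^2-\tfrac32\ \ge\ \tfrac32\big(J^{2/3}-1\big)\ \ge\ \tfrac12\min(\Delta,1)\ \ge\ c\,d(K).$$

We claim that $|F-1|\le C\sqrt M\,\mathcal E$. Let $c_2>0$ be a small constant.

If $\Delta\le c_2/\sqrt M$, then Step 2 applies. Summing the entries of the array in (18) gives $|1-a^{-1}|\le C\sqrt M\Delta$. The claim follows from $F=|a|F'$. If $\Delta>c_2/\sqrt M$, then $\mathcal E\ge c_2/(2\sqrt M)$, and the claim follows from $|F-1|\le\mathcal E+1$.

Write $\alpha=(1+\tau)f(I_0)/(2h(K_0))$. By Lemmas 4.2 and 4.3, $f(I_0)/(2h(K_0))=(1+O(\eta_0))\bar\alpha$. By (5) and the hypothesis on $\alpha$, we can therefore make $|\tau|\sqrt M$ as small a constant as we wish. Then

$$\frac{f(I)+\alpha h(K)-f(I_0)-\alpha h(K_0)}{f(I_0)}=(1+\tau)\mathcal E-\tau(F-1)\ge\tfrac12\mathcal E,$$

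which proves (7).

If $d(K)=0$, then $K=T_vK_0$ for some $v$, because both kernels have sum one. Hence $I=T_{-v}I_0$. All such pairs have the same objective value. ∎

### C. Proof of Corollary 2.1

For $v\ne0$,

$$\mathbb E\,\tfrac12|x(i)+x(i-v)|=c_0\theta\big(1-(1-2^{-1/2})\theta\big),$$

and $1-2^{-1/2}>1/4$. Each of these terms shares a variable with at most two others. By Chebyshev's inequality, $I_0$ is $(\theta/4)$-textured with probability $1-O(1/N)$. Apply Theorems 2.1 and 2.2. ∎

### D. Proof of Theorem 2.3

Let $h_0=h^{\mathcal L(B_0)}$ and $E_0=f(I_0)+\alpha h_0(K_0)$, so that $cN\le E_0\le CN$. Every array $X$ satisfies $\|B_0^{-1}\otimes X\|_1\le\chi\|X\|$. In particular $|\hat B/\hat B_0-1|\le\chi\epsilon$, and (3) gives

$$(1-2\chi\epsilon)h_0\le h\le(1+6\chi\epsilon)h_0.$$

Let $z=\|B-I\otimes K\|$ and $\eta=\chi(z+\epsilon)$. Then $I\otimes K=B_0\otimes(\delta+q)$ for some $q$ with $\|q\|_1\le\eta$.

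If $\eta<1/2$, the image $\tilde I=I\otimes(\delta+q)^{-1}$ satisfies $\tilde I\otimes K=B_0$ and $f(I)\ge(1-\eta)f(\tilde I)$. Applying (7) to $(\tilde I,K)$ gives, with $c\le1$,

$$f(I)+\alpha h(K)\ge E_0\big(1+c\,d(K)-4\eta\big).$$

If $\eta\ge1/2$, this still holds, because the right side is nonpositive.

Comparing the minimizer with $(I_0,K_0)$ yields

$$z^2+\lambda E_0\big(c\,d(K)-4\chi z\big)\le\epsilon^2+10\lambda E_0\chi\epsilon .$$

Completing the square in $z$, we get

$$c\,d(K)\le\frac{\epsilon^2}{\lambda E_0}+10\chi\epsilon+4\lambda E_0\chi^2.$$

The middle term is at most a constant times the sum of the other two. ∎
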